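\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\lp}{\underline{\pi}}

\title{Profit Without Collusion in Gig Economy:\\
When Two Platforms Are Enough and When It Takes Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridesharing platforms compete for passengers and drivers at once. Koirala and Laine model this competition with a linear waiting cost and a matching constraint, which forbids more drivers than passengers, and argue that two identical platforms can both profit only by colluding. We ask which waiting costs make this true, and how many platforms it takes to remove profit when it is false. We assume throughout that commissions lie between the gas cost and the rate. The answer depends on one tangent inequality for the marginal waiting cost. If it holds, then every correlated equilibrium among two or more platforms gives them zero profit and gives the drivers the whole monopoly revenue, even though the market need not tip to one platform. Suppose instead that it fails at a load that an admissible rate can induce beside a monopolist, and that a monopolist would leave some passengers to transit. Then with two or three platforms, every platform has positive expected profit in every correlated equilibrium, and a zero-profit equilibrium exists if and only if there are at least four. This case includes smooth convex waiting costs. For one convex family, in increasingly thin markets, the drivers' share of net revenue tends to zero in every equilibrium of the duopoly.
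\end{abstract}

\section{Introduction}
Rideshare platforms sell nearly the same service, and both their passengers and their drivers can switch by opening another app. Price competition under such conditions should leave the platforms with nothing. When their margins persist and drivers receive a small part of the fare, it is tempting to infer collusion.

\citet{KL} give this inference a theoretical basis. In their model the platforms post rates and commissions, the drivers then allocate themselves, and the passengers finally choose between the platforms and public transit. They argue that drivers prefer a monopoly, so that a slightly better offer wins the whole market and competition removes all profit. A profitable duopoly then points to collusion.

Two features of their model interest us. The first is the \emph{matching constraint}: the total number of drivers cannot exceed the total number of passengers. It applies to the market as a whole, so a crowded platform creates room for spare drivers on its rival. A cheap platform with long waits and an expensive platform with short waits can therefore be complements for the drivers. The second feature is that the waiting cost is linear in the \emph{load} $u$, the number of passengers per driver. This raises our question. \emph{Under the matching constraint, for which waiting costs does profit require collusion, and how many platforms does competition need otherwise?}

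Let $\psi(u)$ be the passengers' marginal waiting cost. We show that the answer depends on the \emph{tangent condition}
\begin{equation}\label{eq:T}
\psi(u)\ \ge\ \psi(1)+\psi'(1)\Big(1-\frac1u\Big)\qquad\text{for all }u>0. \tag{T}
\end{equation}
All results concern the one-shot game between identical platforms. They assume that $\psi$ is smooth and increasing, that one platform is viable alone, and that each commission lies between the gas cost and the rate (Assumptions \ref{as:wait} and \ref{as:offers}). We make three contributions.
\begin{enumerate}
\item \emph{If \eqref{eq:T} holds, two platforms are enough} (Theorem \ref{thm:zero}). For every $n\ge2$, every correlated equilibrium has zero profit, and the drivers receive the monopoly revenue. This covers the linear cost. The proof cannot rely on tipping, because even with the linear cost the drivers may strictly prefer to split (Example \ref{ex:split}). We show instead that the platforms undercut each other in their take rates.
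\item \emph{If \eqref{eq:T} fails, it takes four} (Theorem \ref{thm:four}). Here we assume that a monopolist would not serve every passenger, and that \eqref{eq:T} fails at a load that an admissible rate can induce beside the monopolist. Any load below one qualifies. With two or three platforms, all of them have positive expected profit in every correlated equilibrium. With four or more, a zero-profit equilibrium exists. For every $n$, a suitable tie-breaking rule admits a symmetric Nash equilibrium in which all platforms profit.
\item \emph{Competition can leave drivers an arbitrarily small share} (Theorem \ref{thm:share}). We give convex waiting costs, whose slope doubles just below load one, and thin markets in which the drivers' share of net revenue tends to zero in every correlated equilibrium of the duopoly. With the linear cost their share is one.
\end{enumerate}

Section \ref{sec:lit} discusses earlier work, and section \ref{sec:mpn} recalls the network formalism. Section \ref{sec:model} sets up the model. In section \ref{sec:eq} we solve it from the passengers upward and prove the three theorems. Section \ref{sec:conc} gives the limitations and the implications for policy.

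\section{Literature Review}\label{sec:lit}
\subsection{Ridesharing Duopoly}
Our model is that of \citet{KL}, with $n$ platforms and a general waiting cost. Their zero-profit conclusion concerns pure strategies, two platforms and the linear cost. \citet{KL2} simulate learning algorithms on a variant in which a fixed driver pool replaces the matching constraint. \citet{BG} also find that multi-homing on both sides removes profit. \citet{BT} ask when two on-demand platforms can both be profitable, and obtain positive answers by relaxing assumptions such as homogeneous service or non-exclusive users. \citet{HL} study how precommitment changes the intensity of competition. In \citet{KPR}, identical platforms profit because sellers use them to avoid competing with each other. Our profitable equilibria use none of these features.

\subsection{Differentiation in Congested Markets}
\citet{CL} and \citet{Rei} show that congestion lets prices create tiers of quality when customers differ in how much they mind it. Our passengers are identical, and the tiers come from the matching constraint. Condition \eqref{eq:T} says that a certain cost curve touches its convex envelope at one point. The idea that two prices beat one when such a condition fails is familiar from ironing \citep{Mye,LM}. Our concern is what the condition implies for competition.

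\subsection{The Bertrand Paradox}
\citet{BM} give conditions for zero profit in winner-take-all price competition. \citet{JS} prove that homogeneous Bertrand competition has zero profit in every correlated equilibrium, and \citet{FLN} prove the analogue for first-price auctions. Recent work treats market segmentation \citep{XZZ}, no-regret learners \citep{MLJR} and market makers who post two-sided quotes \citep{OF}. In these models each order goes to the best quote. Theorem \ref{thm:zero} covers a game in which a worse offer can still attract passengers and offers can be complements. The last step of its proof uses the uniform deviation of \citet{JS} and \citet{FLN}; see also \citet{BBM}. The reduction that precedes this step is new to our knowledge. Our existence proof follows the approximation method of \citet{DM} and \citet{Ren}.

\section{Mathematical Program Networks (MPNs)}\label{sec:mpn}
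An MPN \citep{Lai} is a directed graph whose nodes are optimization problems. A node anticipates the optimal responses of its descendants and takes all other decisions as given. Nodes with no directed path between them thus move simultaneously. The general formalism allows local optima. We require global optima at every node, as \citet{KL} do when they define rational choices in the ridesharing game. We also let the platforms randomize.

\section{Model}\label{sec:model}
There are $n\ge2$ identical platforms and a unit mass of passengers, each making a trip of unit length. Our notation is:
\begin{align*}
r_i,\ c_i &: \text{rate charged and commission paid by platform } i,\\
a_i,\ p_i &: \text{availability of drivers and proportion of passengers on platform } i,\\
P=\textstyle\sum_i p_i &: \text{total ridership of the platforms},\\
r^p,\ \lambda>0 &: \text{rate and congestion multiplier of public transit},\\
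g &: \text{gas cost},\\
\omega(u) &: \text{waiting cost on a platform with load } u=p_i/a_i.
\end{align*}

\subsection{Passenger's Problem}
The passengers jointly choose $p\ge0$ with $P\le1$ to minimize
\begin{equation}\label{eq:pass}
\sum_i p_i\big(r_i+\omega(p_i/a_i)\big)+(1-P)\big(r^p+\lambda(1-P)\big),
\end{equation}
where a platform with $a_i=0$ is unavailable. Let $\psi(u):=(u\,\omega(u))'$ and $K:=r^p+2\lambda-g$.

\begin{assumption}\label{as:wait}
The function $\psi$ is continuous and unbounded on $[0,\infty)$, with $\psi(0)=0$. It has a continuous positive derivative on $(0,\infty)$. Moreover $K>\psi(1)$.
\end{assumption}

The conditions on $\psi$ hold for every power $\omega(u)=\lambda u^\gamma$ with $\gamma>0$, and for every smooth convex $\omega$ with $\omega(0)=0<\omega'(0)$. The inequality $K>\psi(1)$ says that one platform is viable alone. \citet{KL} take $\omega(u)=\lambda u$, so that $\psi(u)=2\lambda u$.

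\subsection{Driver's Problem}
The drivers jointly choose $a\in[0,1]^n$ to solve
\begin{equation}\label{eq:drv}
\max\ \sum_i p_i(c_i-g)\qquad\text{s.t.}\qquad\sum_i a_i\le\sum_i p_i,
\end{equation}
where $p$ is the passengers' response to $a$. The inequality is the matching constraint.

\subsection{Platform's Problem}
Platform $i$ maximizes its profit $\pi_i:=p_i(r_i-c_i)$.

\begin{assumption}\label{as:offers}
Each platform must satisfy $g\le c_i\le r_i\le r^p+2\lambda$.
\end{assumption}

\citet{KL} obtain these inequalities as properties of a profitable duopoly, whereas we impose them on all offers. The last is harmless, since a rate of $r^p+2\lambda$ or more attracts nobody. The first two exclude trips that lose money for the driver or for the platform.

We measure money net of gas, writing $\rho_i:=r_i-g$ and $w_i:=c_i-g$. An \emph{offer} is a point $s_i=(\rho_i,w_i)$ of the triangle $\cO:=\{0\le w\le\rho\le K\}$. The \emph{revenue} $\sum_i\rho_ip_i$ is the drivers' income $\sum_iw_ip_i$ plus the total profit. An offer is \emph{active} if $p_i>0$.

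\subsection{MPN formulation}
Each of the $n$ platform nodes has an edge to the driver node \eqref{eq:drv}, which has an edge to the passenger node \eqref{eq:pass}. So the platforms move simultaneously, the drivers next and the passengers last. The game is played once, which leaves no room for punishment.

\section{Equilibrium Analysis}\label{sec:eq}
\begin{definition}[Driver's Rational Choice]
Given a list $s$ of offers, a vector $p$ is \emph{attainable} if it is the passengers' response to some $a$ that is feasible in \eqref{eq:drv}. We write $V(s)$ for the drivers' maximal income and $\cB(s)$ for the set of attainable vectors that achieve it. The profit that platform $i$ is sure of is $\lp_i(s):=\min_{p\in\cB(s)}(\rho_i-w_i)p_i$.
\end{definition}

\begin{definition}[Correlated Equilibrium]\label{def:ce}
A \emph{correlated equilibrium} is a random pair $(s,p)$, with $s\in\cO^n$ and $p\in\cB(s)$, such that for each $i$ and almost every value of $s_i$,
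\begin{equation}\label{eq:ce}
\E[\pi_i\mid s_i]\ \ge\ \E[\lp_i(s',s_{-i})\mid s_i]\qquad\text{for all }s'\in\cO.
\end{equation}
Adapting the term used by \citet{KL}, we call it \emph{Non-Trivial} if $\E[\pi_i]>0$ for every $i$.
\end{definition}

A \emph{tie-breaking rule} measurably assigns to each $s$ a lottery over $\cB(s)$, and so defines an ordinary game among the platforms. Since \eqref{eq:ce} evaluates deviations at the worst tie-break, Definition \ref{def:ce} includes every pure or mixed Nash equilibrium under every such rule.

\subsection{Passenger's Rational Choice}
For $\nu\ge0$ define
\[
Q(\nu):=\min\Big\{1,\frac{(K-\nu)^+}{2\lambda}\Big\},\qquad
u_i(\nu):=\psi^{-1}\big((\nu-\rho_i)^+\big).
\]

\begin{lemma}\label{lem:pass}
The equation $\sum_ia_iu_i(\nu)=Q(\nu)$ has exactly one root $\nu\in(0,K]$. The passengers' unique optimal choice is $p_i=a_iu_i(\nu)$, and it is continuous in $(a,\rho)$.
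\end{lemma}
\begin{proof}
The left side is continuous, vanishes at $0$, and is strictly increasing once it is positive. The right side is continuous, nonincreasing, positive on $[0,K)$ and zero at $K$. So the root exists and is unique. Uniqueness and compactness make it continuous in $(a,\rho)$.

The objective \eqref{eq:pass} is strictly convex. At the stated $p$, the marginal cost $r_i+\psi(u_i)$ of an available platform is at least $g+\nu$, with equality if $p_i>0$. The marginal cost of transit is $g+K-2\lambda Q(\nu)\ge g+\nu$, with equality if $P<1$. These are the optimality conditions.
\end{proof}

We call $\nu$ the \emph{level} of the outcome.

\subsection{Driver's Rational Choice}
For $\rho_i<\nu$, let $z_i(\nu):=1/u_i(\nu)$ be the number of drivers per passenger on platform $i$. With $\Psi(z):=\psi(1/z)$, we have
\begin{equation}\label{eq:rate}
\rho_i=\nu-\Psi(z_i(\nu)).
\end{equation}
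Let $x(\rho):=Q(\rho+\psi(1))$, the ridership of a lone platform at load one.

\begin{lemma}\label{lem:drv}
\begin{enumerate}
\item[(a)] A nonzero vector $p\ge0$ is attainable if and only if, for some $\nu<K$, every active offer has $\rho_i<\nu$ and
\begin{equation}\label{eq:att}
\sum_ip_i=Q(\nu),\qquad\sum_{i\text{ active}}p_iz_i(\nu)\le Q(\nu).
\end{equation}
\item[(b)] Platform $i$ alone can attain ridership $x(\rho_i)$. Every nonzero attainable vector has $P\le x(\rho_i)$ for some active $i$.
\item[(c)] Some optimal vector has at most two active offers.
\item[(d)] $V$ is continuous, $\cB$ has nonempty values and a closed graph, and $\lp_i$ is lower semicontinuous.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from Lemma \ref{lem:pass}, taking $a_i=p_iz_i(\nu)$ for active offers and $a_i=0$ for the others. For the first claim of (b), take $\nu=\rho_i+\psi(1)$ if $x(\rho_i)>0$. For the second, \eqref{eq:att} forces $z_i\le1$ for some active $i$, so $\nu\ge\rho_i+\psi(1)$. For (c), fix the level of an optimal vector. Then \eqref{eq:att} defines a linear program with two constraints, whose vertices have at most two nonzero coordinates.

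For (d), the feasible set of \eqref{eq:drv} has a closed graph by Lemma \ref{lem:pass}, and it always contains $0$. Let $a\ne0$ be feasible and let $0<\theta<1$. Replacing $a$ by $\theta a$ strictly raises the level, so the new ridership exceeds $\theta P\ge\theta\sum_ia_i$. Thus $\theta a$ satisfies the matching constraint strictly, and it stays feasible for nearby offers. The feasible set is therefore continuous in $s$, and Berge's maximum theorem gives (d).
\end{proof}

Put $b:=K-\psi(1)>0$. The \emph{monopoly revenue} is $R_1:=\max_\rho\rho\,x(\rho)>0$. Its unique maximizer, with the corresponding ridership and level, is
\[
\rho^*=\max\{b/2,\ b-2\lambda\},\qquad P^*=\min\{1,\ b/(4\lambda)\},\qquad\nu^*=\rho^*+\psi(1).
\]

\subsubsection{The market need not tip}
\begin{example}\label{ex:split}
Take the linear cost with $\lambda=1/2$ and $r^p-g=1$, and the offers $s_1=(1/2,1/10)$ and $s_2=(1,1/2)$. The drivers earn at most $1/20$ from platform 1 alone, and nothing from platform 2 alone. The allocation $a=(1/8,1/8)$ gives $\nu=7/4$ and $p=(5/32,3/32)$. It is feasible and earns $1/16$. So every optimal response uses both platforms, and both earn a profit although their rates and commissions differ. By continuity, the same holds for all nearby offers.
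\end{example}

Theorem 1 of \citet{KL} compares allocations with the same total availability and finds that a monopoly is best. In Example \ref{ex:split} the better monopoly places $1/4$ of the drivers on platform 2. It attracts only $1/5$ of the passengers, so it violates the matching constraint.

\subsubsection{Entry-proof offers}
By Lemma \ref{lem:drv}(a), adding an offer never lowers $V$, and deleting an inactive offer keeps a vector attainable.

\begin{definition}[Entry-Proof List]
A list $S$ of offers is \emph{entry-proof} if $V(S,s')=V(S)$ for every $s'\in\cO$.
\end{definition}

Taking $s'=(\rho^*,\rho^*)$ shows that an entry-proof list has $V(S)\ge R_1$.

\begin{lemma}\label{lem:entry}
In a correlated equilibrium, suppose that $\pi_i=0$ almost surely on an event determined by $s_i$. Then $s_{-i}$ is entry-proof almost surely on that event.
\end{lemma}
\begin{proof}
Fix a countable dense set of offers with $w<\rho$. Profits are nonnegative, so \eqref{eq:ce} gives $\lp_i(s',s_{-i})=0$ for all $s'$ in this set, almost surely on the event. For each such $s'$, some optimal response leaves it inactive, so $V(s',s_{-i})=V(s_{-i})$. Continuity of $V$ extends this to all $s'\in\cO$.
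\end{proof}

\subsection{Platform's Rational Choice}
Profits are discontinuous in the offers, so we first check that equilibria exist.

\begin{lemma}\label{lem:exist}
For every $n\ge2$, some tie-breaking rule admits a Nash equilibrium in which all platforms use the same mixed strategy.
\end{lemma}
\begin{proof}
Let $\bar\Pi(s)$ be the largest total profit over $\cB(s)$. It is upper semicontinuous by Lemma \ref{lem:drv}(d), and the measurable maximum theorem gives a Borel selection from $\cB$ that attains it. Apply this selection after relabeling the platforms uniformly at random. The resulting payoffs $\hat\pi_i$ are symmetric and sum to $\bar\Pi$.

Take increasing finite sets $\cO_k$ whose union is dense in $\cO$. The game on $\cO_k$ is finite and symmetric, so it has a symmetric equilibrium $\mu_k$ \citep{Nas}. Let $v_k$ be its payoff. Along a subsequence, $\mu_k$ converges weakly to some $\mu$, and
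\[
\limsup_kv_k\le v:=\frac1n\int\bar\Pi\,d\mu^n.
\]
For $s'\in\bigcup_k\cO_k$, lower semicontinuity gives
\[
\int\lp_1(s',\cdot)\,d\mu^{n-1}\le\liminf_k\int\lp_1(s',\cdot)\,d\mu_k^{n-1}\le\liminf_kv_k\le v.
\]
Lower semicontinuity and Fatou's lemma extend the bound by $v$ to all $s'\in\cO$.

Now let $s'=(\rho,w)$ with $w<\rho$, and raise $w$ by a small $\epsilon>0$. The attainable vectors do not change. If $p$ is optimal before the raise and $p'$ after it, adding the two optimality inequalities gives $p_1'\ge p_1$. Hence $\hat\pi_1(s',\cdot)\le\lp_1((\rho,w+\epsilon),\cdot)+\epsilon$. Letting $\epsilon\to0$, we see that $s'$ earns at most $v$ against $\mu^{n-1}$. Offers with $w=\rho$ earn zero, and $\mu$ itself earns $v$.
\end{proof}

We now introduce the quantity that separates the two regimes:
\[
\Delta(u):=\psi(u)-\psi(1)-\psi'(1)(1-1/u).
\]
Condition \eqref{eq:T} says that $\Delta\ge0$, or equivalently that $\Psi$ lies above its tangent at $z=1$. For every power cost, $\Psi$ is strictly convex, so $\Delta(u)>0$ for $u\ne1$. For the linear cost, $\Delta(u)=2\lambda(u-1)^2/u$.

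\subsection{When the Tangent Condition Holds}
The \emph{take rate} of an offer is $\tau_i:=1-w_i/\rho_i$, with $\tau_i:=1$ if $\rho_i=0$. Let $e(\sigma):=(\rho^*,(1-\sigma)\rho^*)$ be the offer with the monopoly rate and take rate $\sigma$. Write $y_i:=\rho_ip_i/R_1$, so that $\pi_i=\tau_iy_iR_1$.

\begin{lemma}\label{lem:take}
Suppose that \eqref{eq:T} holds.
\begin{enumerate}
\item[(a)] Every attainable vector has $\sum_iy_i\le1$. Equality requires $\nu=\nu^*$, and $\Delta(u_i)=0$ for every active $i$.
\item[(b)] If $0\le\sigma<\tau_j$ for all $j\ne i$, then $\lp_i(e(\sigma),s_{-i})=\sigma R_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p\ne0$. Summing over active offers and using \eqref{eq:rate},
\[
\sum_i\rho_ip_i=Q(\nu)\big(\nu-\psi(1)\big)-\psi'(1)\Big(P-\sum_ip_iz_i\Big)-\sum_ip_i\Delta(u_i).
\]
The first term is at most $R_1$, with equality only at $\nu^*$. The two subtracted terms are nonnegative by \eqref{eq:att} and \eqref{eq:T}. This proves (a).

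In (b), the drivers can earn $(1-\sigma)R_1$ from platform $i$ alone. So every optimal response satisfies
\[
1-\sigma\ \le\ (1-\sigma)\sum_jy_j-\sum_{j\ne i}(\tau_j-\sigma)y_j.
\]
Since $\sigma<1$, part (a) forces $y_j=0$ for $j\ne i$, and $y_i=1$.
\end{proof}

An offer with the lowest take rate need not win the whole market unless its rate is $\rho^*$. The main step of the next proof shows that in equilibrium such offers collect all the profit anyway.

\begin{theorem}\label{thm:zero}
Suppose that Assumptions \ref{as:wait} and \ref{as:offers} and condition \eqref{eq:T} hold, and let $n\ge2$. In every correlated equilibrium, almost surely, all platforms earn zero, the drivers earn $R_1$, and ridership is $P^*$. If $\Delta(u)>0$ for $u\ne1$, every active offer equals $(\rho^*,\rho^*)$. The profile in which all platforms post $(\rho^*,\rho^*)$ is a Nash equilibrium under every tie-breaking rule.
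\end{theorem}
\begin{proof}
Fix a correlated equilibrium and let $t:=\min_i\tau_i$.

\textbf{STEP I: there is no profit when $t=0$.} Platform $i$ earns nothing on $\{\tau_i=0\}$. By Lemma \ref{lem:entry}, the drivers earn at least $R_1$ almost surely on this event. Revenue is at most $R_1$ by Lemma \ref{lem:take}(a). So almost surely on $\{t=0\}$, the drivers earn exactly $R_1$, and $y_j=0$ whenever $\tau_j>0$.

\textbf{STEP II: only the lowest take rate earns a profit.} Condition on an offer $s_i$ with $\tau_i>0$, and let $0\le\sigma<\tau_i$. By Lemma \ref{lem:take}(b), the deviation $e(\sigma)$ earns $\sigma R_1$ on $\{\tau_i=t\}$. Apply \eqref{eq:ce}, let $\sigma\uparrow\tau_i$, and divide by $\tau_iR_1$. This gives
\[
\Pr(\tau_i=t\mid s_i)\le\E[y_i\mid s_i].
\]
Multiply by $2-\tau_i$, integrate over $\{\tau_i>0\}$, and sum over $i$. At least one platform has $\tau_i=t$, and by Step I the event $\{t=0\}$ contributes nothing to the right side. Hence
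\[
\E\big[(2-t)\mathbf 1_{t>0}\big]\le\E\Big[\mathbf 1_{t>0}\sum_i(2-\tau_i)y_i\Big].
\]
But $\sum_i(2-\tau_i)y_i\le2-t$ pointwise, by Lemma \ref{lem:take}(a). So equality holds almost surely on $\{t>0\}$. There $\sum_iy_i=1$, and $y_i=0$ unless $\tau_i=t$. Together with Step I, this shows that almost surely
\begin{equation}\label{eq:wta}
\sum_i\pi_i=tR_1,\qquad\text{and}\qquad\pi_i=0\text{ whenever }\tau_i>t.
\end{equation}

\textbf{STEP III: the lowest take rate is zero.} Fix $\sigma\in(0,1)$, and let platform $i$ deviate to $e(\sigma)$ whenever $\tau_i>\sigma$. On that event the deviation earns at least $\sigma R_1\Pr(t>\sigma)$ in expectation. By \eqref{eq:wta}, it gives up $\E[\pi_i\mathbf 1_{t>\sigma}]$. Summing \eqref{eq:ce} over $i$ yields
\[
n\sigma\Pr(t>\sigma)\le\E[t\,\mathbf 1_{t>\sigma}].
\]
Multiply by $\sigma$ and integrate over $(0,1)$ to obtain $\frac n3\E[t^3]\le\frac12\E[t^3]$. Since $n\ge2$, we get $t=0$ almost surely. Step I and the equality case of Lemma \ref{lem:take}(a) now give the stated outcome.

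Finally, if a rival posts $(\rho^*,\rho^*)$, the drivers earn at least $R_1$ whatever platform $i$ does. By Lemma \ref{lem:take}(a), no deviation is profitable.
\end{proof}

For the linear cost with $0<r^p-g\le4\lambda$, every trip therefore has $r_i=c_i=(r^p+g)/2$, and the drivers earn $(r^p-g)^2/(8\lambda)$.

\subsection{When the Tangent Condition Fails}
\begin{assumption}\label{as:fail}
We have $P^*<1$, and $\Delta(u_0)<0$ for some $u_0>0$ with $\psi(u_0)<\nu^*$.
\end{assumption}

The inequality $\psi(u_0)<\nu^*$ says that a rate above the gas cost induces load $u_0$ at the monopoly level. It is automatic when $u_0<1$.

\begin{lemma}\label{lem:two}
Under Assumption \ref{as:fail}, consider any optimal response to an entry-proof list. Every active offer has $w_i=\rho_i$, and at least two different rates are active.
\end{lemma}
\begin{proof}
If an active offer had $w_i<\rho_i$, adding $(\rho_i,\rho_i)$ and moving its drivers there would raise their income. This proves the first claim. Suppose that only one rate $\rho$ is active. Then $R_1\le V\le\rho\,x(\rho)$ by Lemma \ref{lem:drv}(b). So $V=R_1$, and the list contains $(\rho^*,\rho^*)$.

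Add the offer $(\rho_0,\rho_0)$ with $\rho_0:=\nu^*-\psi(u_0)\in(0,K)$. Let $z_*(\nu)$ and $z_0(\nu)$ be the numbers of drivers per passenger at the rates $\rho^*$ and $\rho_0$. They are continuously differentiable near $\nu^*$, with
\[
z_*(\nu^*)=1,\qquad z_*'(\nu^*)=-1/\psi'(1),\qquad z_0(\nu^*)=1/u_0.
\]
By the implicit function theorem, for small $q$ the equation $(1-q)z_*(\nu)+qz_0(\nu)=1$ has a solution $\nu(q)$ with $\nu(0)=\nu^*$ and $\nu'(0)=\psi'(1)(1/u_0-1)$. By Lemma \ref{lem:drv}(a), the drivers can put a fraction $q\ge0$ of the riders on the new offer and earn
\[
Q(\nu(q))\,\big[\rho^*+q\big(\psi(1)-\psi(u_0)\big)\big].
\]
This equals $R_1$ at $q=0$. Since $P^*<1$, we have $Q'(\nu^*)\rho^*=-P^*$, so its derivative at $q=0$ is
\[
P^*\big[\psi(1)-\psi(u_0)-\psi'(1)(1/u_0-1)\big]=-P^*\Delta(u_0)>0.
\]
The new offer therefore raises $V$, a contradiction.
\end{proof}

Two rates are thus needed to deter entry. The next lemma shows that three platforms cannot all deter one another.

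\begin{lemma}\label{lem:three}
Under Assumption \ref{as:fail}, there are no three offers of which every pair is entry-proof.
\end{lemma}
\begin{proof}
Suppose there are. By Lemma \ref{lem:two}, we may label them so that $\rho_1<\rho_2<\rho_3$, and $w_i=\rho_i$ for each $i$. Each pair gives the drivers the same income $V>0$, namely their income from all three offers.

Take an optimal response to a pair $i<j$. Both rider fractions $q_k:=p_k/P$ are positive, and $z_i<z_j$. The inequality in \eqref{eq:att} binds, since otherwise moving a few riders to $j$ would raise income. So $q_iz_i+q_jz_j=1$ and $z_i<1<z_j$. Let $\nu$ be the level of such a response for the pair $\{2,3\}$, and $\tilde\nu$ the level for $\{1,2\}$. Offer 2 has $z_2(\nu)<1<z_2(\tilde\nu)$, so $\tilde\nu<\nu$.

Let $\ell$ be the affine function that agrees with $\Psi$ at $z_2(\nu)$ and $z_3(\nu)$, and put $G(v):=Q(v)(v-\ell(1))$. Consider any offers with $w_k=\rho_k$, a level $v$, and fractions with $\sum_kq_k=\sum_kq_kz_k(v)=1$. By \eqref{eq:rate}, the drivers' income is
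\begin{equation}\label{eq:G}
G(v)-Q(v)\sum_kq_k\,(\Psi-\ell)\big(z_k(v)\big).
\end{equation}
In particular, $V=G(\nu)$.

We claim that $\Psi\ge\ell$ on $Z:=\{z>0:\Psi(z)\le\nu\}$. If this fails at $z\in Z$, add to the pair $\{2,3\}$ the offer with $w=\rho=\nu-\Psi(z)$. Give it a small fraction of the riders at level $\nu$, and adjust $q_2$ and $q_3$ to preserve both linear equations. This is possible because $q_2,q_3>0$ and $z_2\ne z_3$. By \eqref{eq:G}, income rises, which contradicts entry-proofness.

Since $\rho_2,\rho_3>0$, the points $z_2(\nu)$ and $z_3(\nu)$ are interior to $Z$. They minimize $\Psi-\ell$ there, so its derivative vanishes at both. For $v$ near $\nu$ we still have $z_2(v)<1<z_3(v)$. By \eqref{eq:G}, the pair $\{2,3\}$ can then earn $G(v)-o(|v-\nu|)$. This cannot exceed $G(\nu)$, so the left derivative of $G$ at $\nu$ is nonnegative.

On $[\ell(1),K]$, the function $G$ is the minimum of an increasing affine function and a strictly concave quadratic. So it is concave there, and constant on no interval. Also $G\le0$ below $\ell(1)$, while $G(\nu)>0$. It follows that $G(\tilde\nu)<G(\nu)$. On the other hand, $z_1(\tilde\nu)$ and $z_2(\tilde\nu)$ lie in $Z$ by \eqref{eq:rate}. Applying \eqref{eq:G} to the pair $\{1,2\}$ gives $V\le G(\tilde\nu)<G(\nu)=V$, a contradiction.
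\end{proof}

\begin{theorem}\label{thm:four}
Suppose that Assumptions \ref{as:wait}, \ref{as:offers} and \ref{as:fail} hold.
\begin{enumerate}
\item[(a)] If $n=2$ or $n=3$, every correlated equilibrium is Non-Trivial.
\item[(b)] If $n\ge4$, then under every tie-breaking rule there is a pure Nash equilibrium in which all platforms earn zero and the drivers earn more than $R_1$.
\item[(c)] For every $n\ge2$, each Nash equilibrium in which all platforms use the same mixed strategy is Non-Trivial. Such an equilibrium exists under a suitable tie-breaking rule.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose that platform $i$ earns zero. By Lemma \ref{lem:entry}, $s_{-i}$ is almost surely entry-proof. For $n=2$ this contradicts Lemma \ref{lem:two}. For $n=3$, Lemma \ref{lem:two} shows that both rivals almost surely have $w_j=\rho_j$, so they earn zero too. Applying Lemma \ref{lem:entry} to them, all three pairs are almost surely entry-proof. This contradicts Lemma \ref{lem:three}.

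(b) Let $R_2$ be the maximum of $V$ over pairs of offers. It is attained by continuity, and $R_2>R_1$ by the proof of Lemma \ref{lem:two}. Raising commissions cannot lower $V$, so some maximizing pair $(s',s'')$ has $w=\rho$ in both offers. Moreover, no list of any length has an attainable vector with revenue above $R_2$. To see this, raise every commission to its rate and apply Lemma \ref{lem:drv}(c).

Let two platforms post $s'$ and all the others post $s''$. After any unilateral deviation, both offers are still available. The drivers then earn at least $R_2$, which leaves no profit for the deviator.

(c) Existence is Lemma \ref{lem:exist}. Let $\hat s$ be in the support of the common strategy. By Lemma \ref{lem:two}, the list of $n-1$ copies of $\hat s$ is not entry-proof. By continuity of $V$, neither is any list in some neighborhood of it. The rivals of any platform draw their offers from this neighborhood with positive probability. By Lemma \ref{lem:entry}, that platform cannot earn zero.
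\end{proof}

The reason behind part (c) resembles that of \citet{Var}: with positive probability, a platform can serve a part of the market that no rival contests. Here that part arises only because the rivals may happen to choose similar rates.

\begin{corollary}\label{cor:iff}
Fix $\omega$ and $n\ge2$, and maintain Assumptions \ref{as:wait} and \ref{as:offers}. Condition \eqref{eq:T} holds if and only if no market $(r^p,g,\lambda)$ has a Non-Trivial correlated equilibrium. If $\psi$ is convex on $[1,\infty)$, the equivalence holds separately in each market with $P^*<1$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:zero} gives one direction. If $\Delta(u_0)<0$, choose $r^p=g+\psi(1)$ and $\lambda>\psi(u_0)$. Then $P^*=1/2$ and $\nu^*=\lambda+\psi(1)$, so Theorem \ref{thm:four}(c) applies. If $\psi$ is convex on $[1,\infty)$, then $\Delta(u)\ge\psi'(1)(u-1)^2/u$ for $u\ge1$. Any violation of \eqref{eq:T} then has $u_0<1$, so Assumption \ref{as:fail} holds whenever $P^*<1$.
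\end{proof}

\begin{example}\label{ex:convex}
Let the slope of the waiting cost double near load $4/5$. Precisely, let $\omega$ be smooth and convex, with $\omega(u)=\lambda u$ for $u\le3/4$ and $\omega(u)=\lambda(2u-4/5)$ for $u\ge17/20$. Then $\psi(3/4)=3\lambda/2$, $\psi(1)=16\lambda/5$ and $\psi'(1)=4\lambda$, so $\Delta(3/4)=-11\lambda/30$. Theorem \ref{thm:four} applies whenever $6\lambda/5<r^p-g<26\lambda/5$. This range includes the values $r^p=10$, $g=5$ and $\lambda=2$ used by \citet{KL2}.
\end{example}

\subsection{The Drivers' Share in a Duopoly}
Theorem \ref{thm:four} does not say how much of the revenue the platforms keep. We now show that they can keep almost all of it. Fix $0<\delta<10^{-8}$, $\lambda=1/2$ and $r^p-g=1/2+2\delta$. Let $\omega_\delta$ be smooth and convex, with
\[
\omega_\delta(u)=u/2\quad\text{for }u\le1-3\delta,\qquad
\omega_\delta(u)=u-1/2+\delta\quad\text{for }u\ge1-\delta.
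\]
Such a function is obtained by smoothing the kink at which the two lines meet.

\begin{theorem}\label{thm:share}
In this market, with $n=2$ and under Assumption \ref{as:offers}, every correlated equilibrium has positive expected revenue. The drivers' expected income is at most $150\,\delta^{1/4}$ times that revenue.
\end{theorem}

The idea is that most revenue comes from an expensive offer which is not viable alone. The cheap offer that supports it has too little revenue to bid up its commission.

\begin{proof}
Here $\psi(u)=u$ for $u\le1-3\delta$, and $\psi(u)=2u-1/2+\delta$ for $u\ge1-\delta$. Also $\psi'=2\omega_\delta'+u\omega_\delta''\ge1$ everywhere. We have $K=3/2+2\delta$ and $b=\delta$, so $x_i:=x(\rho_i)=(\delta-\rho_i)^+$. By Lemma \ref{lem:drv}(b), $P\le\max\{x_1,x_2\}\le\delta$.

We index the loads by the ridership $P=K-\nu\in[0,\delta]$, so that $\psi(u_k(P))=(\psi(1)+\delta-\rho_k-P)^+$. Four facts follow. In them, $\{i,j\}=\{k,l\}=\{1,2\}$.
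\begin{enumerate}
\item[(F1)] Each $u_k$ is $1$-Lipschitz in $P$.
\item[(F2)] $u_k(P)\le1+(x_k-P)/2$, with equality if $x_k>0$.
\item[(F3)] Suppose $\alpha:=u_k(P)-1>0$ and $\beta:=1-u_l(P)>0$. Then the allocation $a_k=P\beta/(\alpha+\beta)$, $a_l=P\alpha/(\alpha+\beta)$ is feasible and has ridership $P$, because $a_k+a_l=a_ku_k+a_lu_l=P$.
\item[(F4)] If $x_i=0$, every attainable vector has $w_jp_j\le\delta x_j$. Indeed $p_j\le x_j$, and $w_j<\delta$ whenever $x_j>0$.
\end{enumerate}
Fix a correlated equilibrium. Let $M$ be its expected revenue, let $W$ be the drivers' expected income, and put $X:=\E[x_1+x_2]$.

\textbf{STEP I: changing the commission.} Fix $\theta\in(0,1)$. When $x_i=0$, let platform $i$ deviate to $(\rho_i,\theta\rho_i)$. The original vector $p$ stays attainable. By (F4), every new optimal vector $p'$ satisfies $\theta\rho_ip_i'+\delta x_j\ge\theta\rho_ip_i$. So the deviation earns at least $(1-\theta)\rho_ip_i-\delta x_j/\theta$, and \eqref{eq:ce} gives
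\[
\E[w_ip_i\mathbf 1_{x_i=0}]\le\theta\,\E[\rho_ip_i]+\delta\,\E[x_j]/\theta.
\]
Platforms with $x_i>0$ together pay at most $\delta P\le\delta(x_1+x_2)$. Therefore
\begin{equation}\label{eq:W}
W\le\theta M+2\delta X/\theta.
\end{equation}

\textbf{STEP II: an expensive deviation.} Let platform $i$ post $(1/2,1/4)$. Its profit then equals what it pays the drivers. Suppose $x_j>0$, and take $P=x_j/2$. By (F2), $\alpha=u_j-1=x_j/4\le\delta/4$. Also $\psi(u_i)=1+2\delta-P$ lies strictly between $\psi(1-3\delta)$ and $\psi(1)$, so $0<\beta=1-u_i<3\delta$. By (F3), the drivers can attain
\[
p_i\ge(1-3\delta)\,\frac{x_j^2/8}{13\delta/4}\ge\frac{x_j^2}{30\delta}.
\]
Their optimal income is thus at least $x_j^2/(120\delta)$. By (F4), platform $i$ earns at least $x_j^2/(120\delta)-\delta x_j$. This bound also holds when $x_j=0$. Sum it over $i$ and use $\E[x_1^2+x_2^2]\ge X^2/2$. Since revenue is at least total profit,
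\begin{equation}\label{eq:M}
M\ge\frac{X^2}{240\delta}-\delta X.
\end{equation}

\textbf{STEP III: a cheap deviation.} Let platform $i$ post $(\delta/2,\delta/4)$ against an offer with $x_j\le\delta/100$. We claim that every optimal response has $p_i\ge\delta/616$, so that platform $i$ earns at least $\delta^2/2500$.

Platform $i$ alone gives the drivers $\delta^2/8$, so an optimal response has $0<P\le\delta/2$. Put $\beta:=1-u_j(P)$. By (F2), $1\le u_i\le1+\delta/4$. The matching constraint gives $a_j\beta\le a_i(u_i-1)\le p_i\delta/4$. If $\beta>0$, then $p_j\le a_j$, and hence
\begin{equation}\label{eq:pi}
p_i\ge4\beta p_j/\delta.
\end{equation}

\emph{Case 1: $\beta\ge1/4$.} Then $p_j\le\delta p_i$ by \eqref{eq:pi}. Since $w_j\le2$, the drivers' income is at most $(\delta/4+2\delta)p_i$. It is also at least $\delta^2/8$, so $p_i\ge\delta/18$.

\emph{Case 2: $\beta<1/4$.} Let $p^0$ be the vector given by (F3) at ridership $\delta/4$. There $\alpha^0=\delta/8$, and (F2) and (F1) give $0.12\,\delta\le\beta^0\le\beta+\delta/4<1/2$. Therefore
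\[
p_i^0\ge\frac\delta4\cdot\frac{0.12}{0.245}>\frac\delta{10},\qquad
p_j^0\ge\frac12\cdot\frac{\delta^2/32}{\beta+3\delta/8}=\frac{\delta^2}{64\beta+24\delta}.
\]
If $p_i\ge p_i^0$, the claim holds. Otherwise optimality forces $p_j>p_j^0$, because $w_i>0$. If $\beta\le\delta/100$, this gives $P\ge p_j>\delta/25$, whereas (F2) gives $P\le x_j+2\beta\le3\delta/100$. So $\beta>\delta/100$, and \eqref{eq:pi} yields
\[
p_i\ge\frac{4\beta\delta}{64\beta+24\delta}\ge\frac\delta{616}.
\]

\textbf{STEP IV: combining the bounds.} If $X\ge\delta^{3/2}$, then \eqref{eq:M} gives
\[
M\ge\delta X\Big(\frac1{240\sqrt\delta}-1\Big)\ge\frac{\delta X}{480\sqrt\delta}.
\]
If $X<\delta^{3/2}$, Markov's inequality gives $\Pr(x_j>\delta/100)\le100\sqrt\delta\le1/2$ for both $j$. By Step III, each platform then earns at least $\delta^2/5000$, so $M\ge\delta^2/2500$. In both cases, $M>0$ and $\delta X\le2500\sqrt\delta\,M$. Taking $\theta=100\,\delta^{1/4}<1$ in \eqref{eq:W} gives $W\le150\,\delta^{1/4}M$.
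\end{proof}

With the linear cost and the same $r^p$, $g$ and $\lambda$, Theorem \ref{thm:zero} gives the drivers all of the revenue. The market of Theorem \ref{thm:share} is thin, since at most a fraction $\delta$ of the passengers use the platforms, and we have not optimized the constants. The theorem shows that duopoly competition guarantees drivers no fixed share across convex waiting costs.

\section{Conclusion}\label{sec:conc}
We asked when identical ridesharing platforms need collusion in order to profit. The matching constraint lets drivers combine a cheap platform with an expensive one, so the usual tipping argument does not settle this. Under the tangent condition, such a combination never raises more revenue than a monopoly. The platforms then compete in take rates, and two of them hand all revenue to the drivers. When the condition fails as in Assumption \ref{as:fail}, two rates raise more than one. Zero profit then requires four platforms, and two at each rate achieve it.

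Some questions remain open. We do not treat commissions below the gas cost or above the rate. We also do not classify individual markets in which \eqref{eq:T} fails but Assumption \ref{as:fail} does not hold. The profitable equilibria may be mixed, and we do not compute them. Finally, our convex examples use the assumption of \citet{KL} that passengers minimize their joint cost. If each passenger chose selfishly, $\omega$ would play the role of $\psi$, and a convex $\omega$ would satisfy the tangent condition.

\subsection{Managerial Implication}
Within this model, whether persistent margins are evidence of collusion depends on how waiting responds to load. If the tangent condition holds, no one-shot equilibrium explains them, even if a common pricing service sends the platforms correlated recommendations. The figure to monitor is then the take rate net of gas, $(r_i-c_i)/(r_i-g)$. The rate alone says little, since with the linear cost competition leaves it at the monopoly level.

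In the markets of Theorem \ref{thm:four}, margins arise with no agreement to prosecute. A third platform cannot eliminate them. A fourth can, but only if the platforms do not all follow the same independent strategy. A regulator who wants drivers to receive the full revenue in such a market cannot rely on antitrust enforcement alone.

\end{document}
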